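# Zeros and exponential profiles of polynomials: a short proof via coefficient ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalowy, Kabluchko and Marynych compute limiting zero distributions from one theorem: if polynomials with only nonpositive roots have an exponential profile, then their empirical zero distributions converge, and the profile determines the limit. We give a short, self-contained proof of this theorem and of its converse, allowing mass at $0$ and at $-\infty$. The only tool is an inequality between ratios of consecutive coefficients and the Cauchy transform. It is a form of Darroch's rule, and we prove it in a few lines. The same inequality gives the limiting zero distributions of the Touchard, Fubini and Eulerian polynomials without any asymptotics for Stirling or Eulerian numbers.

## 1. Introduction

Let $P_n(x)=\sum_{k=0}^n a_{k:n}x^k$ be polynomials with only nonpositive roots. In [JKM2], Jalowy, Kabluchko and Marynych find the limiting zero distributions of many such sequences. Their central theorem, [JKM2, Theorem 2.4], reads the limit off the exponential growth of the coefficients. Its proof, and that of the converse [JKM2, Theorem 2.5], is given in [JKM1].

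We prove both theorems in full from one observation. If $G$ is the Cauchy transform of the empirical zero distribution of $P_n$, then $t\mapsto tG(t)$ is within $1/n$ of the empirical distribution function of the ratios $a_{k-1:n}/a_{k:n}$. The zeros therefore control the ratios, and the profile is obtained by summing their logarithms.

Section 2 states the theorems and discusses earlier proofs. Section 3 contains the whole proof and uses no earlier result on polynomials. Sections 4 and 5 apply the same inequality to the families in [JKM2, Table 1] and to the free multiplicative normal and Poisson examples. There, as in [JKM2], classical real-rootedness results are quoted. We do not revisit the further applications in [JKM2, §§5.2, 5.3 and 6].

## 2. Zeros and exponential profiles

### 2.1. Definitions

Throughout, $P_n\not\equiv0$ is a real polynomial of degree at most $n$. When its roots are nonpositive, we choose its sign so that all $a_{k:n}\ge0$. Its *empirical zero distribution* $[\![P_n]\!]_n$ is then the probability measure on the compact space $[-\infty,0]$ which gives mass $1/n$ to each root, counted with multiplicity, and the remaining mass to $-\infty$.

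**Definition 2.1.** A sequence $(P_n)$ with nonnegative coefficients has *exponential profile* $g:(\underline m,\overline m)\to\mathbb R$, where $0\le\underline m<\overline m\le1$, if
$$
\lim_{n\to\infty}\frac1n\log a_{\lfloor\alpha n\rfloor:n}=
\begin{cases}
g(\alpha),&\alpha\in(\underline m,\overline m),\\
-\infty,&\alpha\in[0,\underline m)\cup(\overline m,1].
\end{cases}
$$

For a probability measure $\mu$ on $[-\infty,0]$ with Cauchy transform $G_\mu$, put
$$
\Phi_\mu(t):=tG_\mu(t)=\int\frac{t}{t-z}\,\mu(\mathrm dz)\quad(t>0),\qquad
\underline m_\mu:=\mu(\{0\}),\qquad \overline m_\mu:=1-\mu(\{-\infty\}).
$$
For $\mu=[\![P_n]\!]_n$ we write $\Phi_n$, so that $n\Phi_n(t)=tP_n'(t)/P_n(t)$. We use two standard facts.

* If $\underline m_\mu<\overline m_\mu$, then $\Phi_\mu$ is a smooth bijection $(0,\infty)\to(\underline m_\mu,\overline m_\mu)$ with $\Phi_\mu'>0$. Otherwise $\Phi_\mu\equiv\underline m_\mu$. This is clear from the integrand.
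* The function $\Phi_\mu$ determines $\mu$. Indeed, up to sign, the Taylor coefficients of $G_\mu$ at $1$ are the moments of the bounded variable $1/(1-z)$. Since the integrand is continuous on $[-\infty,0]$, compactness shows that $[\![P_n]\!]_n$ converges weakly if and only if $\Phi_n$ converges pointwise.

### 2.2. Theorems on zeros and profiles

**Theorem 2.2** (Profile implies zeros). *Suppose that $(P_n)$ has an exponential profile $g:(\underline m,\overline m)\to\mathbb R$ and that $P_n$ has only nonpositive roots for all large $n$. Then:*

*(a) $[\![P_n]\!]_n$ converges weakly on $[-\infty,0]$ to a probability measure $\mu$.*

*(b) The profile $g$ is infinitely differentiable and strictly concave. The map $t\mapsto tG_\mu(t)$ is an increasing continuous bijection $(0,\infty)\to(\underline m,\overline m)$ with inverse $\mathrm e^{-g'}$, and this determines $\mu$.*

*(c) $\mu(\{0\})=\underline m$ and $\mu(\{-\infty\})=1-\overline m$.*

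**Theorem 2.3** (Zeros imply profile). *Suppose that every $P_n$ has only nonpositive roots and that $[\![P_n]\!]_n\to\mu$ weakly on $[-\infty,0]$. Put $\underline m=\underline m_\mu$ and $\overline m=\overline m_\mu$, and let $\varepsilon>0$.*

*(a) If $\underline m<\overline m$, there is an infinitely differentiable, strictly concave function $g:(\underline m,\overline m)\to(-\infty,0]$, independent of $\varepsilon$, such that $\mathrm e^{-g'}$ is the inverse of $t\mapsto tG_\mu(t)$ and*
$$
\frac1n\log\frac{a_{k:n}}{P_n(1)}-g\Big(\frac kn\Big)\to0\quad\text{uniformly in }\ (\underline m+\varepsilon)n\le k\le(\overline m-\varepsilon)n .
$$

*(b) In all cases, including $\underline m=\overline m$, we have $\frac1n\log\big(a_{k:n}/P_n(1)\big)\to-\infty$ uniformly in $0\le k\le(\underline m-\varepsilon)n$ and in $(\overline m+\varepsilon)n\le k\le n$.*

### 2.3. Related results

Van Assche, Fano and Ortolani [VFO] proved Theorem 2.3 under assumptions that exclude mass at $0$ and $-\infty$. Their argument is sketched again in [VA]. It first establishes convergence of the interpolated logarithmic coefficients to a concave function. It then identifies that function by comparing $P_n(t)$ with its largest term and solving a maximization problem.

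Arizmendi, Fujie, Perales and Ueda [AFPU] showed that convergence of zeros is equivalent to convergence of coefficient ratios, for degree exactly $n$ and no mass at infinity. Their proof uses finite free cumulants, repeated differentiation and bounds on roots of Jacobi polynomials. The general statements above are proved in [JKM1, §5], in about nine pages, through large deviations for sums of Bernoulli variables.

The proof below uses no large deviations, cumulants or Legendre duality, and atoms at $0$ and $-\infty$ require no approximation argument.

Lemma 3.1 itself is not new. It is a form of Darroch's rule [Da] that the mode of a sum of independent Bernoulli variables lies within $1$ of the mean. Pitman [Pi] turned this rule into bounds on consecutive coefficient ratios. Our proof, which removes one factor at a time, is in the spirit of Samuels [Sa]. What we add is the direct passage from this inequality to Theorems 2.2 and 2.3, and its use for the Touchard and Fubini polynomials.

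## 3. Proofs of the theorems on zeros and profiles

### 3.1. An inequality for coefficient ratios

Let $P(x)=\sum_k a_kx^k$ have only nonpositive roots. Its nonzero coefficients are $a_s,\dots,a_d$, where $s$ is the multiplicity of the root $0$ and $d=\deg P$. Define
$$
r_k:=0\quad(k\le s),\qquad r_k:=\frac{a_{k-1}}{a_k}\quad(s<k\le d),\qquad r_k:=\infty\quad(k>d),
$$
and put $m(t):=tP'(t)/P(t)$.

**Lemma 3.1.** *The sequence $(r_k)$ is nondecreasing, and*
$$
k-1\le m(r_k)\le k,\qquad s<k\le d. \tag{1}
$$

*Proof.* Dividing by $x^s$ shifts both the indices and $m$ by $s$. So we may assume that $P(x)=\prod_{i=1}^d(x+\lambda_i)$ with all $\lambda_i>0$, and then
$$
m(t)=\sum_{i=1}^d\frac1{1+\lambda_i/t}.
$$
We use induction on $d$, the case $d=0$ being trivial. Let $b^{(i)}_k$ and $\rho^{(i)}_k$ be the coefficients and the ratios of $P(x)/(x+\lambda_i)$. Then $a_k=b^{(i)}_{k-1}+\lambda_ib^{(i)}_k$. Hence, for $1\le k\le d$, the fraction
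$$
r_k=\frac{b^{(i)}_{k-2}+\lambda_ib^{(i)}_{k-1}}{b^{(i)}_{k-1}+\lambda_ib^{(i)}_{k}}
$$
is a mediant of $\rho^{(i)}_{k-1}$ and $\rho^{(i)}_k$. These are ordered by the induction hypothesis, so
$$
\rho^{(i)}_{k-1}\le r_k\le\rho^{(i)}_k. \tag{2}
$$
In particular, $(r_k)$ is nondecreasing.

Next, $P'(x)=\sum_iP(x)/(x+\lambda_i)$ gives $ka_k=\sum_ib^{(i)}_{k-1}$. Dividing by $a_k$, we get
$$
k=\sum_{i=1}^d\frac1{1+\lambda_i/\rho^{(i)}_k},\qquad 0\le k\le d, \tag{3}
$$
where $\lambda_i/0=\infty$ and $\lambda_i/\infty=0$. By (2), the sum $m(r_k)$ lies termwise between the sums (3) for $k-1$ and for $k$. ∎

The function $m$ is nondecreasing with values in $[s,d]$. Hence, for every integer $k$ and every $t>0$,
$$
m(t)>k\ \Longrightarrow\ r_k<t,\qquad\qquad m(t)<k-1\ \Longrightarrow\ r_k>t. \tag{4}
$$

### 3.2. Zeros determine ratios

Write $r_{k:n}$ for the ratios of $P_n$. For a probability measure $\mu$ on $[-\infty,0]$, let $R_\mu$ be the inverse of $\Phi_\mu$ on $(\underline m_\mu,\overline m_\mu)$. Set $R_\mu(\alpha)=0$ for $\alpha<\underline m_\mu$ and $R_\mu(\alpha)=\infty$ for $\alpha>\overline m_\mu$.

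**Proposition 3.2.** *Let the $P_n$ have only nonpositive roots. Suppose that, along some subsequence, $[\![P_n]\!]_n\to\mu$ and $k_n/n\to\alpha\notin\{\underline m_\mu,\overline m_\mu\}$. Then $r_{k_n:n}\to R_\mu(\alpha)$ along that subsequence.*

*Proof.* Let $0<t<\infty$. If $t>R_\mu(\alpha)$, then $\Phi_\mu(t)>\alpha$. So eventually $n\Phi_n(t)>k_n$, and (4) gives $r_{k_n:n}<t$. If $t<R_\mu(\alpha)$, then eventually $n\Phi_n(t)<k_n-1$, and (4) gives $r_{k_n:n}>t$. ∎

### 3.3. Proof of Theorem 2.2

By compactness, it suffices to show that every subsequential limit $\mu$ satisfies (b) and (c), because (b) determines $\mu$. Fix such a limit, and put $g=-\infty$ outside $[\underline m,\overline m]$.

Take $\alpha<\beta$ in $[0,1]\setminus\{\underline m,\overline m,\underline m_\mu,\overline m_\mu\}$, at least one of them in $(\underline m,\overline m)$. Let $k=\lfloor\alpha n\rfloor$ and $l=\lfloor\beta n\rfloor$. For large $n$, the coefficients $a_{k:n}$ and $a_{l:n}$ are not both zero, and monotonicity of the ratios gives
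$$
r_{k+1:n}^{\,l-k}\le\frac{a_{k:n}}{a_{l:n}}\le r_{l:n}^{\,l-k}.
$$
(If $a_{k:n}=0$, then $r_{k+1:n}=0$. If $a_{l:n}=0$, then $r_{l:n}=\infty$.) Take logarithms, divide by $l-k$ and apply Proposition 3.2. In $[-\infty,\infty]$ we obtain
$$
\log R_\mu(\alpha)\le\frac{g(\alpha)-g(\beta)}{\beta-\alpha}\le\log R_\mu(\beta). \tag{5}
$$

The middle term is finite when both points lie in $(\underline m,\overline m)$. It equals $-\infty$ when $\alpha<\underline m$, and $+\infty$ when $\beta>\overline m$. So, apart from the four excluded points, $R_\mu$ is finite and positive on $(\underline m,\overline m)$, zero to its left and infinite to its right. Thus $(\underline m_\mu,\overline m_\mu)=(\underline m,\overline m)$, which is (c).

On this interval $R_\mu$ is continuous, so (5) gives $g'=-\log R_\mu$. Since $R_\mu$ is smooth and strictly increasing there, (b) follows. ∎

### 3.4. Proof of Theorem 2.3

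(a) Put $\alpha_0=\Phi_\mu(1)$ and
$$
g(\alpha):=-\int_{\alpha_0}^\alpha\log R_\mu(y)\,\mathrm dy .
$$
This function is smooth and strictly concave, $\mathrm e^{-g'}=R_\mu$, and its maximum is $g(\alpha_0)=0$.

Let $a_{j:n}$ be a largest coefficient of $P_n$. Then $r_{j:n}\le1\le r_{j+1:n}$, so (4) gives $|j-n\Phi_n(1)|\le1$. Hence $j/n\to\alpha_0$. Also, $a_{j:n}\le P_n(1)\le(n+1)a_{j:n}$.

Proposition 3.2 holds for all subsequences and all choices of $k_n$. Therefore $\log r_{i:n}-\log R_\mu(i/n)\to0$ uniformly for $i/n$ in a compact subinterval of $(\underline m,\overline m)$. Summing over $i$ between $j$ and $k$ produces a Riemann sum:
$$
\frac1n\log\frac{a_{k:n}}{P_n(1)}=\frac1n\log\frac{a_{k:n}}{a_{j:n}}+o(1)=g\Big(\frac kn\Big)+o(1),
$$
uniformly in the stated range.

(b) Assume that $\varepsilon\le\underline m$, since otherwise the first range is empty. Let $l=\lfloor(\underline m-\varepsilon/2)n\rfloor$. Then $r_{l:n}\to0$ by Proposition 3.2. For large $n$ and all $k\le(\underline m-\varepsilon)n$,
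$$
a_{k:n}\le r_{l:n}^{\,l-k}\,a_{l:n}\le r_{l:n}^{\,\varepsilon n/3}P_n(1).
$$
For the second range take $l=\lceil(\overline m+\varepsilon/2)n\rceil$. Then $r_{l:n}\to\infty$, and in the same way $a_{k:n}\le r_{l:n}^{-\varepsilon n/3}P_n(1)$. ∎

**Remark 3.3.** The formulas of [JKM2, §2.3] follow as well. Under the assumptions of Theorem 2.2, let $g_0$ be the function constructed in §3.4. Then $g'=g_0'$ and $\max g_0=0$, so $\frac1n\log P_n(1)\to g-g_0\equiv\sup g$. Put $\Psi(t)=\int_1^tG_\mu(y)\,\mathrm dy$. Differentiation shows that $g_0(\Phi_\mu(t))=\Psi(t)-\Phi_\mu(t)\log t$. Since $u\mapsto\Psi(\mathrm e^u)$ is convex with derivative $\Phi_\mu(\mathrm e^u)$, this says that $g_0(\alpha)=\inf_u(\Psi(\mathrm e^u)-\alpha u)$.

## 4. Classical polynomials

In examples the profile need not be computed, since the ratios suffice. The following criterion is essentially that of [AFPU, Theorem 1.1].

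**Corollary 4.1.** *Let $P_n$ have only nonpositive roots for large $n$, and let $r_{\lfloor\alpha n\rfloor:n}\to R(\alpha)$ for $\alpha\in(0,1)$. Suppose that, for some $\underline m\in[0,1)$, we have $R=0$ on $(0,\underline m)$ and $0<R<\infty$ on $(\underline m,1)$. Then $[\![P_n]\!]_n$ converges weakly to a probability measure $\mu$ on $(-\infty,0]$ with $\mu(\{0\})=\underline m$, and $t\mapsto tG_\mu(t)$ is the inverse of $R$ on $(\underline m,1)$.*

*Proof.* By Proposition 3.2, every subsequential limit $\mu$ satisfies $R_\mu=R$ outside $\{\underline m_\mu,\overline m_\mu\}$. This determines $\underline m_\mu$, $\overline m_\mu$ and $\Phi_\mu$, and hence $\mu$. ∎

### 4.1. Touchard, Fubini and Eulerian polynomials

Let $S(n,k)$ be the Stirling numbers of the second kind. The three families are
$$
T_n(x)=\sum_kS(n,k)x^k,\qquad F_n(x)=\sum_kk!\,S(n,k)x^k,\qquad E_n(x)=(x-1)^nF_n\Big(\frac1{x-1}\Big);
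$$
see [Me, Eq. (6.22)] for the last identity. The roots of $T_n$ are nonpositive [Ha]. Those of $F_n$ lie in $[-1,0]$, by Rolle's theorem and the recurrence $F_{n+1}=x((1+x)F_n)'$. Let $W_0$ be the principal branch of the Lambert function.

**Theorem 4.2.** *The empirical zero distributions of $T_n(nx)$, $F_n(x)$ and $E_n(x)$ converge weakly to probability measures with the Cauchy transforms*
$$
G_T(t)=\mathrm e^{W_0(1/t)}-1,\qquad G_F(t)=\frac1{t(1+t)\log(1+1/t)},\qquad G_E(t)=\frac1{t-1}-\frac1{t\log t}.
$$

The first limit is due to Elbert [El]. For the history of the third, see [JKM2, §4.4].

*Proof.* *Touchard polynomials.* By Dobiński's formula,
$$
\mathrm e^{nx}T_n(nx)=\sum_{\ell\ge0}\frac{\ell^nn^\ell}{\ell!}x^\ell .
$$
For $\ell\ge2$, the $\ell$-th coefficient ratio of this series is $t_\ell=\frac\ell n(1-\frac1\ell)^n$. Apply (1) to $(1+nx/M)^MT_n(nx)$, for which $m(t)=nt/(1+nt/M)+n\Phi_n(t)$. Letting $M\to\infty$ gives
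$$
\frac{\ell-1}n\le t_\ell+\Phi_n(t_\ell)\le\frac\ell n .
$$
Fix $t>0$ and put $w=W_0(1/t)$, so that $t=\mathrm e^{-w}/w$. With $\ell=\lfloor n/w\rfloor$ we have $t_\ell\to t$. Since $0\le\Phi_n'(y)\le1/y$, it follows that
$$
\Phi_n(t)\to\frac1w-t=\frac{1-\mathrm e^{-w}}w=t(\mathrm e^w-1).
$$

*Fubini polynomials.* For $2\le k\le n$, the $k$-th ratio of $F_n$ is $n/k$ times that of $T_n(nx)$. Write $\alpha\in(0,1)$ as $(1-\mathrm e^{-w})/w$ with $w>0$. By the first part and Proposition 3.2, the ratios of $F_n$ at $k=\lfloor\alpha n\rfloor$ tend to
$$
\frac1\alpha\cdot\frac{\mathrm e^{-w}}w=\frac1{\mathrm e^w-1}.
$$
This equals $t$ when $w=\log(1+1/t)$, and then $\alpha=tG_F(t)$. Now apply Corollary 4.1.

*Eulerian polynomials.* Here we follow the second proof in [JKM2, §4.4]. The homeomorphism $z\mapsto1+1/z$ from $[-1,0]$ to $[-\infty,0]$ carries $[\![F_n]\!]_n$ to $[\![E_n]\!]_n$, which therefore converges. Taking logarithmic derivatives for $t>1$ gives
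$$
G_E(t)=\frac1{t-1}-\frac1{(t-1)^2}\,G_F\Big(\frac1{t-1}\Big),
$$
which is the stated formula. ∎

**Remark 4.3.** The other formulas for these measures in [JKM2] are read off from $G$, as they are there. Stieltjes inversion gives the densities
$$
\frac1\pi\operatorname{Im}\mathrm e^{W_0(1/x+\mathrm i0)},\qquad
\frac1{|x|(1+x)(\pi^2+\log^2|1+1/x|)},\qquad
\frac1{|x|(\pi^2+\log^2|x|)}
$$
on $(-\mathrm e,0)$, $(-1,0)$ and $(-\infty,0)$, respectively. There is no atom at a finite endpoint $x_0$, because $(t-x_0)G(t)\to0$ as $t\to x_0$.

The moments of the first two measures are the coefficients of $t^{-k}$ in
$$
tG_T(t)=\sum_{k\ge0}\frac{(-k)^k}{(k+1)!}\,t^{-k},\qquad tG_F(t)=\int_0^1(1+1/t)^{-y}\,\mathrm dy,
$$
the first identity being Lagrange inversion. Integrating $G$ gives the logarithmic potentials
$$
U_T(t)=\operatorname{Re}\Big(\frac1w+w-t-1+\log t\Big),\qquad U_F(t)=-\log\Big|\log\Big(1+\frac1t\Big)\Big|,
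$$
where $w=W_0(1/t)$, and the normalized potential $\Psi_E(t)=\log|(t-1)/\log t|$. The constants are fixed by $U(t)-\log t\to0$ as $t\to\infty$ and by $\Psi_E(1)=0$.

### 4.2. Narayana, hypergeometric and orthogonal polynomials

For the following families the ratios are explicit. This way of treating hypergeometric examples also appears in [AFPU] and [VA].

1. $\sum_k\binom nk^\gamma x^k$, with an integer $\gamma\ge2$.
2. The Narayana polynomials $\sum_{k\ge1}\frac1n\binom nk\binom n{k-1}x^k$.
3. The hypergeometric polynomials
$$
\sum_k\binom nkn^{(i-j)(n-k)}\frac{\prod_{s\le j}(b_sn)^{\underline{n-k}}}{\prod_{s\le i}(a_sn)^{\underline{n-k}}}\,x^k,
$$
written with falling factorials. As in [JKM2, Theorem 4.9], we assume that $a_s,b_s\in\mathbb R\setminus[0,1)$, that an even number of these parameters are negative, and that the roots are nonpositive for large $n$.
4. The Laguerre polynomials $L_n^{(\gamma_n)}(-nx)=\sum_k\binom{n+\gamma_n}{n-k}\frac{(nx)^k}{k!}$, where $\gamma_n>-1$ or $\gamma_n\in\{-1,\dots,-n+1\}$, and $\gamma_n/n\to\gamma>-1$.
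5. The Jacobi polynomials $J_n^{(u_n,v_n)}(2x+1)$, which are multiples of ${}_2F_1(-n,n+u_n+v_n+1;u_n+1;-x)$. Here $u_n,v_n>-1$, $u_n/n\to u$ and $v_n/n\to v$.
6. The little $q$-Laguerre polynomials $\sum_kx^k\prod_{j=1}^k\frac{q^{j-n}-q}{(1-aq^j)(1-q^j)}$, where $a\in[0,1]$, $q=\mathrm e^{-\lambda/n}$ and $\lambda>0$.

| Family | Ratio $r_{k:n}$ | Limit $R(\alpha)$ |
|---|---|---|
| 1 | $\left(\frac{k}{n-k+1}\right)^\gamma$ | $\left(\frac{\alpha}{1-\alpha}\right)^\gamma$ |
| 2 | $\frac{k(k-1)}{(n-k+1)(n-k+2)}$ | $\left(\frac{\alpha}{1-\alpha}\right)^2$ |
| 3 | $\frac{k}{n-k+1}\frac{\prod_s(b_s-1+k/n)}{\prod_s(a_s-1+k/n)}$ | $\frac{\alpha}{1-\alpha}\frac{\prod_s(b_s-1+\alpha)}{\prod_s(a_s-1+\alpha)}$ |
| 4 | $\frac{k(k+\gamma_n)_+}{n(n-k+1)}$ | $\frac{\alpha(\alpha+\gamma)_+}{1-\alpha}$ |
| 5 | $\frac{k(k+u_n)}{(n-k+1)(n+k+u_n+v_n)}$ | $\frac{\alpha(\alpha+u)}{(1-\alpha)(1+\alpha+u+v)}$ |
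| 6 | $\frac{(1-aq^k)(1-q^k)}{q^{k-n}-q}$ | $\frac{(1-a\mathrm e^{-\lambda\alpha})(1-\mathrm e^{-\lambda\alpha})}{\mathrm e^{\lambda(1-\alpha)}-1}$ |

**Theorem 4.4.** *For each of these families, under the stated assumptions, $[\![P_n]\!]_n$ converges weakly to a probability measure $\mu$ on $(-\infty,0]$. The map $t\mapsto tG_\mu(t)$ is the inverse of $R$ on $\{\alpha\in(0,1):R(\alpha)>0\}$.*

*Proof.* All roots are nonpositive. For family 1 see [PS, Part V, Problem 155], and for family 2 see [Pe, Exercise 4.7]. For family 3 it is assumed. For families 4–6 it follows from orthogonality [Sz, KLS]. Negative integers $\gamma_n$ reduce to positive ones by [Sz, (5.2.1)], and $a=0$ follows by continuity. Now apply Corollary 4.1. ∎

Family 1 gives $G(t)=1/(t(1+t^{-1/\gamma}))$. Family 4 gives
$$
G(t)=\frac{-t-\gamma+\sqrt{(t+\gamma)^2+4t}}{2t},
$$
the transform of the reflected Marchenko–Pastur law with $\sigma^2=1+\gamma$ and $\lambda=1/(1+\gamma)$. The Legendre and Gegenbauer polynomials belong to family 5.

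Two rows of [JKM2, Table 1] remain. The roots of $x(x+1)\cdots(x+n-1)$ are explicit. The Hermite polynomial $\mathrm{He}_n(\sqrt n\,x)$ is a multiple of $x^\epsilon L^{(\epsilon-1/2)}_{\lfloor n/2\rfloor}(nx^2/2)$, where $\epsilon=n\bmod2$. Its roots are symmetric, and by family 4 their squares have the standard Marchenko–Pastur limit. As in [JKM2], this gives the semicircle law.

## 5. Polynomials related to free probability

Let $\nu$ be the reflection to $[0,\infty)$ of a measure $\mu$ with $\underline m_\mu=0$ and $\overline m_\mu=1$. The transform $\psi_\nu(z)=\int\frac{yz}{1-yz}\,\nu(\mathrm dy)$ satisfies $\psi_\nu(-1/t)=\Phi_\mu(t)-1$. So the $S$-transform $S_\nu(z)=\frac{1+z}z\psi_\nu^{-1}(z)$ is given by the known relation [AFPU, JKM1]
$$
S_\nu(\alpha-1)=\frac{\alpha}{(1-\alpha)R_\mu(\alpha)},\qquad 0<\alpha<1. \tag{6}
$$

**Theorem 5.1.** *In each of the following cases, the polynomials $\sum_k(-1)^{n-k}\binom nk\omega_kx^k$ have only nonnegative roots. Their empirical zero distributions converge weakly to the probability measure $\nu$ on $[0,\infty)$ with the given $S$-transform on $(-1,0)$.*

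*(a) If $\omega_k=\mathrm e^{\sigma^2k(n-k)/(2n)}$ with $\sigma>0$, then $S_\nu(z)=\mathrm e^{-\sigma^2(z+1/2)}$.*

*(b) If $\omega_k=|k+b_n|^{c_n}$ with $b_n\in\mathbb R\setminus(-n,0)$, $c_n\in\mathbb N_0$, $b_n/n\to\beta$ and $c_n/n\to\gamma>0$, then $S_\nu(z)=\mathrm e^{\gamma/(z+1+\beta)}$.*

*Proof.* We first check that the reflected polynomial $\sum_k\binom nk\omega_kx^k$ is real-rooted. In (a) this is Laguerre's theorem that multiplying the $k$-th coefficient by $\mathrm e^{-ck^2}$, $c>0$, preserves real-rootedness [RS, Theorem 5.6.12].

In (b) the polynomial is $\pm(x\frac{\mathrm d}{\mathrm dx}+b_n)^{c_n}(1+x)^n$. If $Q$ has only nonpositive roots $-\lambda_i$ and is not a monomial, then $xQ'(x)/Q(x)=\sum_ix/(x+\lambda_i)$ is nonreal for nonreal $x$. Hence each application of the operator preserves real-rootedness. The coefficients keep a common sign, so the roots stay nonpositive.

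The ratios are $\frac k{n-k+1}\cdot\frac{\omega_{k-1}}{\omega_k}$. As $k/n\to\alpha\in(0,1)$, the second factor tends to $\mathrm e^{\sigma^2(\alpha-1/2)}$ in (a) and to $\mathrm e^{-\gamma/(\alpha+\beta)}$ in (b). Corollary 4.1 and (6) complete the proof. ∎
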